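# A Hodges-Lehmann deficiency result for rank-based tests of multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normal-score rank test of Taskinen, Kankainen and Oja (2004) for independence between a $p$-vector and a $q$-vector is at least as Pitman-efficient as Wilks' test, with a tie at the Gaussian. We break this tie. Under Gaussian local alternatives, the rank test based on $n$ observations is as powerful as Wilks' test based on $n-d_n$ observations, where $d_n$ equals $\frac12(p^{-1}+q^{-1})\log\log n$ plus an explicit constant, up to $o(1)$. We also show that other monotone scores cannot lower this deficiency, and we compute the further cost of inefficient estimators of location and shape.

## 1. Introduction

### 1.1. Testing multivariate independence

The usual test of independence between two random vectors is the Gaussian likelihood ratio test of Wilks [20]. Taskinen, Kankainen and Oja [18] proposed affine-invariant competitors, which retain from each standardized observation only its direction and the rank of its length.

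Hallin and Paindaveine [10] proved an analog of the Chernoff-Savage theorem [5] for the van der Waerden (normal-score) version of these tests. Under Konijn [13] alternatives with elliptical marginals of common variance, its asymptotic relative efficiency with respect to Wilks' test exceeds one, except at the Gaussian, where it equals one. Shi, Drton, Hallin and Han [17] and Deb, Bhattacharya and Sen [6] have since obtained similar bounds for ranks based on optimal transport.

These results leave the comparison undecided in the very model for which Wilks' test was designed. How many observations are lost there by using ranks, and does the loss grow with the dimensions?

### 1.2. Deficiency results

Hodges and Lehmann [12] proposed to compare equally efficient procedures through their *deficiency*, the difference between the sample sizes that give equal performance. Their first open problem was the deficiency of normal-score tests with respect to Student's test. Albers, Bickel and van Zwet [1] solved it for one sample, and Bickel and van Zwet [3] for two samples. The leading terms are $\frac12\log\log n$ and $\log\log n$, respectively; see [19] for the history. Null Edgeworth expansions for more general univariate linear rank statistics are given by Does [8] and Schneller [16]. We know of no deficiency result for normal-score tests of independence, even in the bivariate case, nor for tests based on multivariate signs and ranks.

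The present problem has three additional features. Two samples are ranked, the ranks involve estimated parameters, and for $p,q\ge2$ Wilks' test is not most powerful among invariant tests. The answer is nevertheless simple. Ranking a $k$-dimensional marginal costs $L_n/k$ observations, where
$$L_n:=\tfrac12(\log\log n+\gamma-1)$$
and $\gamma$ is Euler's constant. The cost thus decreases with the dimension.

As in [1, 3], we condition on order statistics. Given the two unordered samples, the characteristic function of the rank-based cross-covariance matrix is a ratio of permanents. Expanding them shows that, to order $1/n$, ranking only shrinks the correlation between the marginals. The shrinkage is measured by a quantile statistic of the type studied by de Wet and Venter [7].

### 1.3. Outline of the paper

Section 2 describes the alternatives and the tests. Section 3 gives the deficiency of the van der Waerden test. Section 4 treats other scores, other estimators, and the classical bivariate rank correlation. Section 5 contains final comments.

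## 2. Rank-based tests under Gaussian alternatives

### 2.1. Gaussian alternatives

Let $(X_{1i}',X_{2i}')'$, $i=1,\dots,n$, be i.i.d. Gaussian, with marginals $\mathcal N(0,I_p)$ and $\mathcal N(0,I_q)$ and
$$\operatorname{Cov}(X_{1i},X_{2i})=\rho_n:=n^{-1/2}\Theta_n,\qquad \Theta_n\to\Theta\neq0.\tag{2.1}$$
The dimensions are fixed. By affine invariance, (2.1) covers the Gaussian Konijn alternatives of [10].

Matrices carry the Frobenius norm and inner product. Put $\nu:=pq$, $\lambda_n:=\|\Theta_n\|^2$ and $\lambda:=\|\Theta\|^2$. Fix $\alpha\in(0,1)$ and let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_\nu$. Write $g_m(t;\lambda)$ for the density of the noncentral $\chi^2_m(\lambda)$ distribution, and $g_m:=g_m(c_\alpha;\lambda)$. The function $\beta(\lambda):=\mathrm P[\chi_\nu^2(\lambda)>c_\alpha]$ has derivative $g_{\nu+2}$.

An event is *overwhelming* if its complement has probability $O(n^{-M})$ for every $M$. We write $\xi_n=\tilde O(a_n)$ if $\{\|\xi_n\|\le n^\eta a_n\}$ is overwhelming for every $\eta>0$.

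### 2.2. The tests and their deficiency

Let $S_1,S_2$ be the marginal sample covariance matrices (with divisor $n$), and put
$$x_i:=S_1^{-1/2}(X_{1i}-\bar X_1),\qquad y_i:=S_2^{-1/2}(X_{2i}-\bar X_2),\qquad W:=n^{-1/2}\sum_i x_iy_i'.$$
Wilks' test $\phi_{\mathcal N}$ rejects for large values of $-n\log\det(I_p-WW'/n)$.

The rank tests are affine-invariant, so they can be computed from the $x_i$ and $y_i$. When treating one marginal, we denote its dimension by $k$ and its data by $X_i$ and $x_i$. Let $\hat\mu$ and $\hat V$, with $\operatorname{tr}\hat V=k$, be estimators of location and shape evaluated at $x_1,\dots,x_n$. Let $z_i$ be $\hat V^{-1/2}(x_i-\hat\mu)$, rescaled so that $\operatorname{ave}\|z_i\|^2=k$, and let $R_i$ be the rank of $\|z_i\|$. Given scores $J_1,\dots,J_n$, put $s_i:=J_{R_i}z_i/\|z_i\|$. The test $\phi_J$ of [18] rejects for large values of
$$T:=n\,\|\operatorname{ave}_i s_{1i}s_{2i}'\|^2 .$$
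The van der Waerden test $\phi_{vdW}$ uses the scores $K_i:=F^{-1}(i/(n+1))$, where $F$ is the $\chi_k$ distribution function, with density $f$.

We assume the following for each marginal.

**(A)** The estimators are affine-equivariant and symmetric in the observations, and the $\|z_i\|$ are a.s. positive and distinct. Every moment of $\sqrt n\|\hat\mu\|$ and $\sqrt n\|\hat V-I\|$ is $O(1)$. For some $\omega,v\ge0$ (with $v:=0$ if $k=1$),
$$n\mathrm E\|\hat\mu\|^2\to k\omega,\qquad n\mathrm E\|\hat V-I\|^2\to(k-1)(k+2)v .$$

**(B)** The scores, which may depend on $n$, are normalized by $\sum J_i^2=\sum K_i^2$. They satisfy $0\le J_1\le\dots\le J_n\le n^{o(1)}$ and $D:=\sum(J_i-K_i)^2=o(n)$.

For the sample mean and covariance matrix, $\hat\mu=0$ and $\hat V=I$, so (A) holds with $\omega=v=0$. For an asymptotically linear estimator with Gaussian efficiency $e$, the corresponding constant is $1/e-1$. The condition $D=o(n)$ restricts attention to scores that are first-order efficient at the Gaussian.

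Deficiency compares tests of equal size. We therefore give $\phi_{\mathcal N}$ its exact Gaussian critical value. We give $\phi_J$ its permutation critical value, randomizing on the boundary, so that it has size exactly $\alpha$ under independence whatever the marginals.

Let $\pi_J(n)$ be the power of $\phi_J$ at $\rho_n$. Let $\pi_{\mathcal N}(m)$ be the power at the same $\rho_n$ of Wilks' test with $m$ observations, interpolated linearly between integers. The *deficiency* of $\phi_J$ is any sequence $d_n=o(n)$ such that, for large $n$,
$$\pi_J(n)=\pi_{\mathcal N}(n-d_n).$$
Its existence is part of the results below.

## 3. The deficiency of the van der Waerden test

For a $p\times q$ matrix $w$, define
$$h(w):=\operatorname{tr}[(ww')^2]-\frac{p+q+1}{pq+2}\,\|w\|^4 .$$

**Proposition 1.** *Let $p,q\ge1$, and standardize each marginal by its sample mean and covariance matrix. Under (2.1), the deficiency of $\phi_{vdW}$ with respect to $\phi_{\mathcal N}$ is $d_n=d_n^*+o(1)$, where*
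$$d_n^*:=\frac12\Big(\frac1p+\frac1q\Big)(\log\log n+\gamma-1)+\frac{h(\Theta)\,g_{\nu+8}}{2\lambda\, g_{\nu+2}} .$$

The first term depends on neither the level nor the alternative. Table 1 gives some of its values.

The second term arises because $T$ is a trace statistic. It is the classical second-order difference between the Wilks and Pillai criteria; see Anderson [2, Section 8.6] and Fujikoshi [9]. It vanishes if $\min(p,q)=1$. Otherwise, it is positive when $\Theta$ has rank one and negative when all canonical correlations are equal.

TABLE 1
*The first term of $d_n^*$, for $p=q$*

| $p=q$ | $n=10^2$ | $10^4$ | $10^6$ | $10^9$ |
|---|---|---|---|---|
| 1 | 1.10 | 1.80 | 2.20 | 2.61 |
| 2 | 0.55 | 0.90 | 1.10 | 1.30 |
| 5 | 0.22 | 0.36 | 0.44 | 0.52 |
| 10 | 0.11 | 0.18 | 0.22 | 0.26 |

The proof rests on four lemmas. The first one expands a permanent. It combines the scaling used by McCullagh [14] with a bound on symmetric polynomials of the kind found in Roos [15] and Han and Niles-Weed [11].

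**Lemma 1.** *Let $(c_{ij})$ be a complex $n\times n$ matrix of bounded rank, with zero row and column sums. Suppose that $|c_{ij}|\le\varepsilon$, where $n\varepsilon^2\ge1$ and $n\varepsilon^5\to0$. Let $m_{ij}$ be the $i$th row mean plus the $j$th column mean minus the overall mean of the array $(c_{ij}^2/2)$. Then, for a uniform random permutation $\pi$,*
$$\mathrm E\exp\sum_ic_{i\pi(i)}=\exp\Big\{\sum_{i,j}\Big(\frac{c_{ij}^2}{2(n-1)}+\frac{c_{ij}^3}{6n}+\frac{c_{ij}^4}{24n}-\frac{m_{ij}^2}{2n}\Big)+O(n\varepsilon^5)\Big\}.$$

*Proof.* The array $E_{ij}:=e^{c_{ij}}-1$ has entries $O(\varepsilon)$, and row and column means $O(\varepsilon^2)$. For $b\in\mathbb C^n$ with $\operatorname{ave}b_j=1$ and $\max|b_j-1|\le\varepsilon$, put
$$a_i:=1/\operatorname{ave}_j(e^{c_{ij}}b_j),\qquad \tilde b_j:=1/\operatorname{ave}_i(e^{c_{ij}}a_i).$$
Both are $1+O(\varepsilon^2)$. By Brouwer's theorem, the map $b\mapsto\tilde b/\operatorname{ave}\tilde b_j$ has a fixed point. At that point, $a_ie^{c_{ij}}b_j$ has row means one and equal column means. Hence $N_{ij}:=a_ie^{c_{ij}}b_j-1=c_{ij}+O(\varepsilon^2)$ has zero row and column sums.

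Write $a_ib_j=e^{-t_{ij}}$, where $t_{ij}=O(\varepsilon^2)$ is a function of $i$ plus a function of $j$. The row and column equations give $t_{ij}=m_{ij}+O(\varepsilon^3)$. Additivity then gives $\operatorname{ave}E_{ij}t_{ij}=\operatorname{ave}m_{ij}^2+O(\varepsilon^5)$. Expanding $\operatorname{ave}(1+E_{ij})e^{-t_{ij}}=1$, we obtain
$$\bar t:=\operatorname{ave}t_{ij}=\operatorname{ave}E_{ij}-\tfrac12\operatorname{ave}m_{ij}^2+O(\varepsilon^5).$$
The expectation to be computed is $e^{n\bar t}\sum_{l=0}^n\tau_l$, where $\tau_l:=\sum_{|I|=l}\mathrm E\prod_{i\in I}N_{i\pi(i)}$. Here $\tau_0=1$, $\tau_1=0$ and $\tau_2=\sum N_{ij}^2/(2n(n-1))$. It therefore suffices to prove that $|\tau_l|\le(C\varepsilon)^l$.

If $(c_{ij})$ has rank $r$, its $l$th entrywise power has rank at most $r^l$, hence nuclear norm at most $n(\sqrt r\varepsilon)^l$. Thus $E$, and then $N$, has nuclear norm $O(n\varepsilon)$. Write $N=\sum_j\sigma_ju_jv_j'$, where $\sigma_j>0$, $\sum\sigma_j=O(n\varepsilon)$, and the $u_j,v_j$ are complex unit vectors with zero sums.

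Let $l!\,e_l(u_1,\dots,u_l)$ be the coefficient of $\zeta_1\cdots\zeta_l$ in $\prod_i(1+\sum_j\zeta_ju_{ji})$. Then
$$\tau_l=\binom nl^{-1}\sum_{j_1,\dots,j_l}\sigma_{j_1}\cdots\sigma_{j_l}\,e_l(u_{j_1},\dots,u_{j_l})\,e_l(v_{j_1},\dots,v_{j_l}).$$
Whenever $\sum w_i=0$, we have $\prod|1+w_i|\le e^{\|w\|^2/2}$. Cauchy's estimate on $|\zeta_j|=l^{-1/2}$ thus gives $|e_l|\le(el)^{l/2}/l!\le(e^3/l)^{l/2}$. Since $\binom nl\ge(n/l)^l$, it follows that $|\tau_l|\le(e^3\sum\sigma_j/n)^l$. □

Fix a sufficiently small $\kappa=\kappa(p,q)>0$. Call a family $x_1,\dots,x_n$ *standardized* if it has mean zero, identity covariance matrix and $\max\|x_i\|\le n^\kappa$. Call it *regular* if, moreover,

- its third and fourth moment tensors are within $n^{-1/2+\kappa}$ of the standard Gaussian ones;
- the empirical mass of every ball is within $n^{-1/4}$ of its standard Gaussian mass;
- $|\operatorname{ave}_je^{\mathrm iu'x_j}|\le3/4$ for $1\le\|u\|\le n$.

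**Lemma 2.** *Let $(x_i)$ and $(y_i)$ be regular families in $\mathbb R^p$ and $\mathbb R^q$, and let $(a_i)$ and $(b_i)$ be standardized ones. Put*
$$\Gamma_1:=\operatorname{ave}a_ix_i',\quad\Gamma_2:=\operatorname{ave}b_iy_i',\quad\delta^2:=n^{-1}+\operatorname{ave}\|a_i-x_i\|^2+\operatorname{ave}\|b_i-y_i\|^2 .$$
*Let $W_\pi:=n^{-1/2}\sum x_iy_{\pi(i)}'$ and $Y_\pi:=n^{-1/2}\sum a_ib_{\pi(i)}'$, where $\pi$ has probability proportional to $\exp\langle\theta,W_\pi\rangle$. There is a polynomial $R$, depending only on $p$ and $q$, such that*
$$\mathrm P[Y_\pi\in A]=\int_A\varphi(w-\Gamma_1\theta\Gamma_2')\,dw+\frac1n\int_AR(w,\theta)\varphi(w-\theta)\,dw+O(\delta^2n^{-\kappa}),$$
*where $\varphi$ is the standard Gaussian density. The remainder is uniform over such families, bounded $\theta$, and convex subsets $A$ of a fixed ball.*

*Proof.* With $\pi$ uniform, put $M(\theta,t):=\mathrm E\exp(\langle\theta,W_\pi\rangle+\mathrm i\langle t,Y_\pi\rangle)$. The characteristic function we need is $M(\theta,t)/M(\theta,0)$, and $M(\theta,0)\ge1$ by Jensen's inequality.

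*Low frequencies.* For $\|t\|\le n^{3\kappa}$, apply Lemma 1 to $c_{ij}=n^{-1/2}(x_i'\theta y_j+\mathrm i\,a_i'tb_j)$, with $\varepsilon=Cn^{-1/2+5\kappa}$. We have
$$n^{-1}\sum c_{ij}^2=\|\theta\|^2+2\mathrm i\langle t,\Gamma_1\theta\Gamma_2'\rangle-\|t\|^2 .$$
The joint empirical moments of $(x_i,a_i)$ of order at most four are within $O(n^{3\kappa}\delta)$ of those of $(G,G)$, with $G$ standard Gaussian. The same holds for $(y_j,b_j)$.

The cubic term in Lemma 1 is $n^{-1/2}$ times a combination of products of two third moments, so it is $O(n^{-1/2+C\kappa}\delta^2)$. In the terms of order $1/n$, we may substitute Gaussian moments with no larger error. Hence, for a fixed polynomial $R_0$,
$$M(\theta,t)=\exp\Big\{\tfrac12\|\theta\|^2+\mathrm i\langle t,\Gamma_1\theta\Gamma_2'\rangle-\tfrac12\|t\|^2+\frac{R_0(\theta+\mathrm it)}n+O(n^{-1/2+C\kappa}\delta^2)\Big\}.\tag{3.1}$$
Define $R$ by requiring $R(w,\theta)\varphi(w-\theta)$ to have Fourier transform
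$$\{R_0(\theta+\mathrm it)-R_0(\theta)\}e^{\mathrm i\langle t,\theta\rangle-\|t\|^2/2}.$$

*High frequencies.* Let $n^{3\kappa}<\|t\|\le\delta^{-2}n^{2\kappa}$, which forces $\delta<n^{-\kappa/2}$. For $\ell\le1$, regularity and Markov's inequality show that a ball of radius $\ell/4$, centered in the closed unit ball, contains at least
$$n(c\,\ell^p-n^{-1/4}-64\delta^2/\ell^2)\tag{3.2}$$
of the $a_i$. The same holds for the $b_j$, with $q$ in place of $p$.

Consequently, there are $\varepsilon_0,c_0>0$ such that, for every set $\mathcal J$ of at least $(1-2\varepsilon_0)n$ indices,
$$\operatorname*{ave}_{j\ne j'\in\mathcal J}\sin^2\big(u'(b_j-b_{j'})/2\big)\ge c_0\min(1,\|u\|^2)\qquad\text{if }\|u\|\delta\le1/20 .\tag{3.3}$$
For $\|u\|\le1$, this follows from (3.2) with $\ell=1$ and centers $\pm u/\|u\|$. For $\|u\|\ge1$, the average is at least $\frac12(1-|\operatorname{ave}_{\mathcal J}e^{\mathrm iu'b_j}|^2)$, and the modulus is at most $3/4+1/20+4\varepsilon_0$.

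If $\|t\|\le(n/\delta)^{1/2}$, take $\ell=1$. Otherwise $\delta\le n^{-1/4}$, and we take $\ell=n^{-3\kappa}$. Let $e$ be a leading left singular vector of $t$. By (3.2), we can choose between $cn\ell^p$ and $\varepsilon_0n$ disjoint pairs $(i,i')$ with $a_i$ and $a_{i'}$ within $\ell/4$ of $\ell e$ and $-\ell e$, respectively.

For each pair, $u:=n^{-1/2}t'(a_i-a_{i'})$ has norm of exact order $n^{-1/2}\ell\|t\|$. Thus $\|u\|\delta\to0$ in both cases, and $\|u\|\ge1$ in the second.

Now exchange $\pi(i)$ and $\pi(i')$ with probability $1/2$, independently for each pair. This preserves uniformity. Averaging over one exchange gives a factor $\cosh(\xi+\mathrm i\zeta)$, where $\xi=o(1)$ is real and $\zeta=u'(b_{\pi(i)}-b_{\pi(i')})/2$. Its squared modulus is $\cosh^2\xi-\sin^2\zeta$, so its modulus is at most $\cosh\xi\,\exp(-\frac14\sin^2\zeta)$. By the Cauchy-Schwarz inequality,
$$|M(\theta,t)|^2\le M(2\theta,0)\,\mathrm E\exp\Big(-\tfrac12\sum_{\text{pairs}}\sin^2\zeta\Big).$$
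The first factor is bounded by (3.1). Revealing the images of the pairs one at a time and using (3.3), we bound the second by $\exp(-cn^{6\kappa})$.

*Inversion.* The Fourier transforms of the law of $Y_\pi$ and of the proposed approximation therefore differ by $O(n^{-1/2+C\kappa}\delta^2)$ in $L^1$ over $\|t\|\le\delta^{-2}n^{2\kappa}$. Convolve both measures with the law of $\delta^2n^{-2\kappa}Z$, where $Z$ has all moments and a characteristic function supported in the unit ball. The resulting densities differ uniformly by $O(n^{-1/2+C\kappa}\delta^2)$.

The added noise is at most $\delta^2n^{-\kappa}$ with overwhelming probability. The neighborhood of that width of the boundary of $A$ has volume $O(\delta^2n^{-\kappa})$. Comparing $A$ with its inner and outer parallel sets completes the proof. □

The next lemma shows why $L_n$ does not depend on the dimension.

**Lemma 3.** *Let $r_{(1)}\le\dots\le r_{(n)}$ be an ordered $\chi_k$ sample, and $\Delta^*:=\sum(r_{(i)}-K_i)^2$. Then, for every $k\ge1$,*
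$$\Delta^*=\tilde O(1),\qquad \mathrm E\Delta^*=\tfrac12(\log\log n+\gamma)+o(1),\qquad\sum(\mathrm Er_{(i)}-K_i)^2\to0 .$$

*Proof.* Let $\Psi(x):=F^{-1}(1-e^{-x})$. Since $f$ is log-concave, $\Psi$ is concave. As $\Psi(0)=0$,
$$|\Psi(y)-\Psi(x)|\le|y-x|\,\Psi(x)/x .\tag{3.4}$$
We have $\Psi(x)=O(x^{1/k})$ at zero and $\Psi(x)\sim\sqrt{2x}$ at infinity. The expansion $(1-F(r))/f(r)=r^{-1}+O(r^{-3})$ and the form of $f'/f$ give $\Psi'(x)=O(x^{-1/2})$ and $\Psi''(x)=O(x^{-3/2})$ at infinity. Use Taylor's formula for $y\ge x/2$ and (3.4) otherwise. For $x\ge\varepsilon>0$ and $y\ge0$, this yields
$$|\Psi(y)-\Psi(x)-\Psi'(x)(y-x)|\le C_\varepsilon x^{-3/2}(y-x)^2 .\tag{3.5}$$

Put $j:=n+1-i$, $t_i:=\log((n+1)/j)$ and $w_i:=1/j-1/(n+1)$. Then $K_i=\Psi(t_i)$ and $r_{(i)}=\Psi(E_i)$, where $E_i=\sum_{l=j}^n\xi_l/l$ with independent standard exponential $\xi_l$. We have
$$0\le\mathrm EE_i-t_i\le w_i,\qquad w_i\le\operatorname{Var}E_i\le(1+1/j)w_i,\qquad\mathrm E|E_i-t_i|^m\le C_mw_i^{m/2}.$$
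By (3.4), every $L^m$ norm of $\Delta^*$ is $O(\log n)$. This proves the first claim.

Again by (3.4), the indices $i\le\varepsilon n$ contribute $O(\varepsilon^{2/k})$ to $\mathrm E\Delta^*$, to the sum of squared biases, and to $\sum\Psi'(t_i)^2w_i$. For the other indices, (3.5) gives
$$\mathrm E(r_{(i)}-K_i)^2=\Psi'(t_i)^2w_i+O(t_i^{-1}j^{-3/2}),\qquad(\mathrm Er_{(i)}-K_i)^2=O(t_i^{-1}j^{-2}).$$
For fixed $j$, $t_i\to\infty$, so these error terms sum to $o(1)$ by dominated convergence. Letting $\varepsilon\to0$ proves the third claim and gives $\mathrm E\Delta^*=\sum\Psi'(t_i)^2w_i+o(1)$.

Now $w_i=(1-e^{-t_i})/j$ and $t_i-t_{i-1}=1/j+O(j^{-2})$. The last sum is thus a Riemann sum, again with errors $O(t_i^{-1}j^{-2})$ away from zero. Therefore
$$\mathrm E\Delta^*=\int_0^{t_n}\Psi'(x)^2(1-e^{-x})\,dx+o(1)=\int_0^{K_n}\frac{F(1-F)}f\,dr+o(1).\tag{3.6}$$

Let $\zeta_a$ denote a Gamma variable with shape $a$. Take $a=k/2$, and let $G$ and $g$ be the distribution function and density of $\zeta_a$. Put $\tau:=K_n^2/2\sim\log n$. Substitute $t=r^2/2$ and use the series $G(t)/(tg(t))=\sum_{m\ge1}t^{m-1}/\mathrm E\zeta_a^m$. Twice the last integral in (3.6) becomes
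$$\int_0^\tau\frac{G(1-G)}{tg}\,dt=\sum_{m\ge1}\frac{\mathrm E\min(\zeta_a,\tau)^m}{m\,\mathrm E\zeta_a^m}=\sum_{m\ge1}\frac1m\,\mathrm E\min(1,\tau/\zeta_{a+m})^m .$$
By Chebyshev's inequality, the last expectation is $1-O(\tau^{-1/3})$ for $m\le\tau-\tau^{2/3}$. For $m\ge\tau+\tau^{2/3}$, splitting at $\zeta_{a+m}=(m+\tau)/2$ bounds it by $Cm(m-\tau)^{-2}+e^{-(m-\tau)/2}$. The remaining terms contribute $O(\tau^{-1/3})$. The series thus equals $\sum_{m\le\tau}1/m+o(1)=\log\log n+\gamma+o(1)$. □

To pass to estimated distances, we use the Vapnik-Chervonenkis inequality for relative deviations (see [4, Section 5]). It implies that, uniformly over a fixed VC class of sets $B$, the empirical measure of an i.i.d. sample satisfies
$$|\mathrm P_n(B)-\mathrm P(B)|=\tilde O\big(\sqrt{\mathrm P(B)/n}+1/n\big).\tag{3.7}$$
All sets used below are defined by boundedly many polynomial inequalities of bounded degree, and so belong to such a class. With $D_1,D_2$ as in (B), put
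$$\delta_n^2:=(1+D_1+D_2)/n .$$

**Lemma 4.** *Assume (A) and (B). For either marginal, let $e_i:=s_i-z_i$ and $\Delta:=\sum\|e_i\|^2$. Then*

*(i) $\sqrt\Delta\le\sqrt D+\tilde O(1)$ and $\mathrm E\Delta=L_n+D+o(1+D)$;*

*(ii) $\operatorname{ave}e_i=\tilde O(\min(n^{-1/2},n^{-1/6}\delta_n))$ and $\operatorname{ave}e_iz_i'=-\frac{\Delta}{2nk}I+\tilde O(n^{-1/6}\delta_n)$.*

*Proof.* Write $z_i=A(X_i-\mu)$, where $A-I$ and $\mu$ are $\tilde O(n^{-1/2})$. Put $r_i:=\|X_i\|$, $\hat r_i:=\|z_i\|$ and $\sigma^2:=\operatorname{ave}r_i^2/k$. Comparison with an integral gives $\operatorname{ave}K_i^2=k+O(n^{-1}\log n)$.

(i) Expanding $\operatorname{ave}\hat r_i^2=k$ gives $\operatorname{tr}(\sigma A-I)=\tilde O(n^{-1})$. For a fresh standard Gaussian $X$, the density of $\sigma A(X-\mu)$ is
$$\varphi(z)\{1+z'(\sigma A-I)z-\operatorname{tr}(\sigma A-I)-\mu'z\},$$
up to $\tilde O(n^{-1})$ in $L^1$. Hence, uniformly in $t$, the sets $\{\sigma\|A(x-\mu)\|\le t\}$ and $\{\|x\|\le t\}$ have Gaussian masses differing by $\tilde O(n^{-1})$. Their symmetric difference has mass $\tilde O(n^{-1/2})$.

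By (3.7), the empirical distribution functions of the $\sigma\hat r_i$ and of the $r_i$ differ by $\tilde O(n^{-3/4})$. A second application of (3.7) gives $F(\sigma\hat r_{(i)})-F(r_{(i)})=\tilde O(n^{-3/4})$.

Log-concavity implies $f\ge c\min(F,1-F)$. Thus $\sigma\hat r_{(i)}-r_{(i)}=\tilde O(n^{-5/8})$ for $n^{7/8}\le i\le n-n^{7/8}$. For the other indices, use $\max|\sigma\hat r_i-r_i|=\tilde O(n^{-1/2})$. Altogether,
$$\sum(\hat r_{(i)}-r_{(i)}/\sigma)^2=\tilde O(n^{-1/8}).$$
Expanding squares gives the identity
$$\sigma\sum(r_{(i)}/\sigma-K_i)^2=\Delta^*-n(\sigma-1)(k\sigma-\operatorname{ave}K_i^2).\tag{3.8}$$
Since $nk\,\mathrm E(\sigma-1)^2\to1/2$, Lemma 3 shows that $\sum(\hat r_{(i)}-K_i)^2$ is $\tilde O(1)$, with mean $L_n+o(1)$. Exceptional events are harmless here, as this sum is always $O(n)$.

Moreover, $\sigma$ is independent of the $r_{(i)}/\sigma$, and $\mathrm E\sigma=1+O(1/n)$. Hence $\sum(\mathrm E\hat r_{(i)}-K_i)^2\to0$. Part (i) follows by writing $\Delta=\sum\{(\hat r_{(i)}-K_i)-(J_i-K_i)\}^2$.

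(ii) Let $\psi(u)$ be an entry of $u$ or of $uu'-I/k$, so that $\psi$ has mean zero on the unit sphere. Any $\ell$ consecutive ranks correspond to an ellipsoidal shell, whose Gaussian mass is $\tilde O(\ell/n)$ by (3.7). On the range of the data, $A(X-\mu)$ has density $\varphi(z)(1+\tilde O(n^{-1/2}))$. Applying (3.7) to the level sets of $\psi$ within the shell, we find that the sum of $\psi(z_i/\hat r_i)$ over these ranks is $\tilde O(\sqrt\ell)$, uniformly.

The sequences $J_i-\hat r_{(i)}$ and $(J_i-\hat r_{(i)})\hat r_{(i)}$ are differences of monotone sequences, with total variation $\tilde O(1)$. Summation by parts gives $\operatorname{ave}e_i=\tilde O(n^{-1/2})$.

By (i), both sequences have mean absolute value $\tilde O(\delta_n)$. Replace them by their means on consecutive runs of length about $n^{1/3}$. This changes $\operatorname{ave}e_i$ and the traceless part of $\operatorname{ave}e_iz_i'$ by $\tilde O(n^{-2/3})$, and what remains is $\tilde O(n^{-1/6}\delta_n)$. Finally, the trace is given by $2\operatorname{ave}e_i'z_i=\operatorname{ave}K_i^2-k-\Delta/n$. □

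*Proof of Proposition 1.* For use in Section 4, we argue under (A) and (B), and specialize at the end.

*Step 1: standardizing the scores.* Fix $0<\eta<\kappa/4$ and put $\varepsilon_n:=\delta_n+n^{-1/2+\eta}$. Both $\varepsilon_n^3$ and $\varepsilon_n^2n^{-\kappa}$ are $o(\delta_n^2)$. Let $\mathcal G$ be the event on which

- $(x_i)$ and $(y_i)$ are regular;
- for both marginals, $S-I$, $\hat\mu$ and $\hat V-I$ have norm at most $n^{-1/2+\eta}$;
- the $\tilde O$ bounds of Lemma 4 hold with factor $n^\eta$.

Regularity is overwhelming, by Gaussian moment bounds, (3.7), and Hoeffding's inequality on a polynomial grid of frequencies. Each condition concerns a single marginal. Hence $\mathcal G$ is overwhelming both under independence and under (2.1). The estimates below are uniform on $\mathcal G$.

For each marginal, let $C$ be the empirical covariance matrix of the $s_i$, and put
$$H:=\operatorname{ave}s_ix_i',\quad\Gamma:=(H'C^{-1}H)^{1/2},\quad P:=H\Gamma^{-1},\quad a_i:=P^{-1}(s_i-\bar s).$$
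Then $PP'=C$ and $\operatorname{ave}a_ix_i'=\Gamma$.

Since $z_i$ is affine in $x_i$, the least squares residuals $u_i$ of $s_i$ on $(1,x_i)$ are also those of $e_i$. By Lemma 4, $\operatorname{ave}e_i$ and $\operatorname{ave}e_ix_i'$ are $o(\delta_n)$. Hence
$$H=\hat V^{-1/2}+o(\delta_n),\qquad\operatorname{ave}\|u_i\|^2=\Delta/n+o(\delta_n^2)=O(\varepsilon_n^2).$$
As $\Gamma^{-2}=I+H^{-1}(\operatorname{ave}u_iu_i')H'^{-1}$, we obtain
$$I-\Gamma=O(\varepsilon_n^2),\qquad\operatorname{tr}(I-\Gamma^2)=\Delta/n+o(\delta_n^2),\qquad P=\hat V^{-1/2}+o(\delta_n).\tag{3.9}$$
Thus $(a_i)$ and its counterpart $(b_i)$ for the second marginal satisfy the assumptions of Lemma 2, with $\delta=O(\varepsilon_n)$.

Let $Y:=n^{-1/2}\sum a_ib_i'$ and $m:=\sqrt n(P_1^{-1}\bar s_1)(P_2^{-1}\bar s_2)'$. Then $T=\|P_1(Y+m)P_2'\|^2$. Let $Q_j$ be the traceless matrix for which $I+Q_j$ is proportional to $P_j'P_j$. Define a traceless operator $Q$ by $(I+Q)w:=(I+Q_1)w(I+Q_2)$. Up to a permutation-invariant factor,
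$$T=\langle Y+m,(I+Q)(Y+m)\rangle .$$
By (3.9) and Lemma 4(ii),
$$Q_j=I-\hat V_j+o(\delta_n),\qquad m=\sqrt n\,\hat\mu_1\hat\mu_2'+o(\delta_n).\tag{3.10}$$
Adding to $\mathcal G$ the overwhelming conditions $\|\hat\mu_j\|\le n^{-1/2+\eta/2}$, we ensure that $Q$ and $m$ are $O(\varepsilon_n)$.

*Step 2: conditional powers.* Condition on the two unordered, centered samples. Under (2.1), their matching $\pi$ has probability proportional to $\exp\langle\tilde\Theta,W_\pi\rangle$, where
$$\tilde\Theta:=S_1^{1/2}(I-\rho_n\rho_n')^{-1}\Theta_nS_2^{1/2}=\Theta_n+O(\varepsilon_n).$$
The acceptance regions of both tests are bounded convex sets. Lemma 2 therefore applies to both, with $a_i=x_i$ and $b_i=y_i$ for Wilks' test.

Put $r(\theta):=\int_{\|w\|^2\le c_\alpha}R(w,\theta)\varphi(w-\theta)\,dw$. Lemma 2 at $\theta=0$ shows that each critical value equals the one for an exactly standard Gaussian matrix, minus $r(0)/(ng_\nu(c_\alpha;0))$. The error is $o(\delta_n^2)$ for $\phi_J$ and $o(1/n)$ for $\phi_{\mathcal N}$. For the latter, this uses the fact that the conditional null expansion is nonrandom. Randomization is absorbed in the error, since Lemma 2 covers both open and closed sets.

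Up to the same errors, each conditional power is thus the power in the Gaussian shift model plus the common correction
$$\frac1n\Big\{r(0)\frac{g_\nu(c_\alpha;\lambda)}{g_\nu(c_\alpha;0)}-r(\Theta)\Big\}.$$
The shift is $\Gamma_1\tilde\Theta\Gamma_2$ for $\phi_J$ and $\tilde\Theta$ for $\phi_{\mathcal N}$.

For $w\sim\mathcal N(\theta,I)$, write $w=\sqrt t\,u$ with $\|u\|=1$. Let $p_\theta(t,u)$ be the density of $(t,u)$ with respect to $dt$ and the uniform probability measure $du$.

The polynomial $h$ is harmonic, since $\operatorname{tr}[(ww')^2]$ and $\|w\|^4$ have Laplacians $4(p+q+1)\|w\|^2$ and $4(\nu+2)\|w\|^2$. The mean value property gives $\mathrm E[h(w)e^{-a\|w\|^2}]=h(\theta)(1+2a)^{-4}\mathrm Ee^{-a\|w\|^2}$ for $a>0$. Inverting this Laplace transform,
$$\int h(\sqrt t\,u)\,p_\theta(t,u)\,du=h(\theta)\,g_{\nu+8}(t;\|\theta\|^2).\tag{3.11}$$

Wilks' statistic is $\|w\|^2+\operatorname{tr}[(ww')^2]/(2n)+O(n^{-2})$. As $\int h(u)\,du=0$, its size-$\alpha$ boundary in the shift model is $t=c_\alpha-h(\sqrt{c_\alpha}\,u)/(2n)+O(n^{-2})$. By (3.11), its power at $\tilde\Theta$ is
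$$\beta(\|\tilde\Theta\|^2)+\frac{h(\Theta)g_{\nu+8}}{2n}+o(1/n).\tag{3.12}$$

Let $\Pi(\theta;Q,m)$ be the power, in the shift model, of the size-$\alpha$ test based on $\langle w+m,(I+Q)(w+m)\rangle$. It is smooth near $(Q,m)=0$. Write $\Pi_1$ and $\Pi_2$ for its linear and quadratic Taylor terms in $(Q,m)$. Then
$$\begin{aligned}\Pi(\Gamma_1\tilde\Theta\Gamma_2;Q,m)={}&\beta(\|\tilde\Theta\|^2)+\beta'(\lambda_n)\big(\|\Gamma_1\Theta_n\Gamma_2\|^2-\lambda_n\big)\\&+\Pi_1(\tilde\Theta;Q,m)+\Pi_2(\Theta_n;Q,m)+O(\varepsilon_n^3).\end{aligned}\tag{3.13}$$

*Step 3: averaging.* The likelihood ratio, against independence, of the unordered centered samples is the average over matchings of the Gaussian likelihood ratio with $n-1$ degrees of freedom. By (3.1) at $t=0$, its logarithm on $\mathcal G$ is
$$\tfrac12\big\{\lambda_n-\operatorname{tr}\Theta_n'S_1\Theta_n-\operatorname{tr}\Theta_nS_2\Theta_n'+\|\tilde\Theta\|^2\big\}+O(1/n).$$
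This equals $\frac12\operatorname{tr}[\Theta_n'(S_1-I)\Theta_n(S_2-I)]+O(1/n)=O(\varepsilon_n^2)$. The two conditional powers differ by $O(\varepsilon_n)$. We may therefore average their difference under independence, given $\mathcal G$, at a cost of $O(\varepsilon_n^3)$.

Under that law, $(x_i)$, $(y_i)$ and $\tilde\Theta$ are independent, and the first two have orthogonally invariant distributions. Hence $\mathrm EQ=0$ and $\mathrm Em=0$, so that $\Pi_1$ averages to zero. Also, each $\mathrm E\Gamma_j^2$ is a scalar matrix. From (3.9), (3.12) and (3.13), we get
$$\pi_{\mathcal N}(n)-\pi_J(n)=\frac{\lambda_n\beta'(\lambda_n)}n\Big(\frac{\mathrm E\Delta_1}p+\frac{\mathrm E\Delta_2}q\Big)+\frac{h(\Theta)g_{\nu+8}}{2n}-\mathrm E\Pi_2(\Theta;Q,m)+o(\delta_n^2).\tag{3.14}$$
We have replaced $\Theta_n$ by $\Theta$ in $\Pi_2$, which is allowed since $\mathrm E(\|Q\|^2+\|m\|^2)=O(\delta_n^2)$.

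*Step 4: sample sizes.* Expand $\beta(\|\tilde\Theta\|^2)$ to second order in $S_1-I$ and $S_2-I$, whose means and covariances, multiplied by $n$, converge. Step 2 then gives
$$\pi_{\mathcal N}(n)=\beta(\lambda_n)+C(\Theta)/n+o(1/n)$$
for some constant $C(\Theta)$. This holds for every sequence $\Theta_n\to\Theta$. Applying it at the sample sizes nearest to $n-d$, for $d=o(n)$, yields
$$\pi_{\mathcal N}(n)-\pi_{\mathcal N}(n-d)=\lambda_n\beta'(\lambda_n)\,d/n+O(d^2/n^2)+o(1/n).$$
A deficiency therefore exists, by the intermediate value theorem. By (3.14) and Lemma 4(i), any deficiency satisfies
$$d_n=d_n^*+\frac{D_1}p+\frac{D_2}q-\frac{n\,\mathrm E\Pi_2(\Theta;Q,m)}{\lambda g_{\nu+2}}+o(1+D_1+D_2).\tag{3.15}$$
In the setting of Proposition 1, $D_1=D_2=0$, and $Q$ and $m$ are $o(n^{-1/2})$ by (3.10). The result follows. □

## 4. Other scores and other estimators

Pitman efficiency is the same for all root-$n$ consistent standardizations, and for all scores close to the van der Waerden ones. Deficiency separates them.

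**Proposition 2.** *Under (A), (B) and (2.1), the deficiency of $\phi_J$ with respect to $\phi_{\mathcal N}$ is*
$$d_n=d_n^*+(1+o(1))\Big(\frac{D_1}p+\frac{D_2}q\Big)+\omega_1\omega_2+v_1B_p+v_2B_q+o(1),$$
*where*
$$B_k:=\frac{c_\alpha(k-1)(k+2)}{2k(\nu+2)}+\frac{h(\Theta)(g_{\nu+6}-g_{\nu+8})}{2\lambda g_{\nu+2}} .$$
*In particular, for given estimators, the van der Waerden scores minimize the deficiency up to $o(1)$, and no test satisfying (A) and (B) has bounded deficiency.*

The location term is a product, so an inefficient location estimator costs nothing if the other marginal is centered at its sample mean. Inefficient shape estimators can matter more than the ranks do. Take $p=q=2$, $\alpha=.05$, $h(\Theta)=0$, and shape estimators with Gaussian efficiency $1/2$. They add $c_\alpha/3\approx3.2$ observations, more than any entry of Table 1.

*Proof of Proposition 2.* By (3.15), it remains to compute $\mathrm E\Pi_2$. Changing the signs of all $x_i$ reverses $m$ and preserves $Q$, so the mixed terms have mean zero. We use the standard identities
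$$2\partial_\lambda g_l=g_{l+2}-g_l,\qquad2\partial_tg_{l+2}=g_l-g_{l+2},\qquad tg_l=lg_{l+2}+\lambda g_{l+4}.$$

*The term in $m$.* We have $\Pi(\Theta;0,m)=\mathrm P[\chi^2_\nu(\|\Theta+m\|^2)>c]$, where the size condition gives $c=c_\alpha(1+\|m\|^2/\nu)+O(\|m\|^4)$. By (A) and (3.10), the covariance operator of $m$ is $(\omega_1\omega_2/n)I+o(\delta_n^2)$. Up to $o(\delta_n^2)$, the contribution of $m$ is therefore
$$\frac{\omega_1\omega_2}n\big\{\nu\beta'(\lambda)+2\lambda\beta''(\lambda)-c_\alpha g_\nu\big\}=-\frac{\omega_1\omega_2}n\,\lambda g_{\nu+2}.$$

*The term in $Q$.* For $m=0$, the boundary of the test is $t=(c_\alpha+\varepsilon)/(1+\langle u,Qu\rangle)$. Since $Q$ is traceless, $\varepsilon=O(\|Q\|^2)$. Expanding in polar coordinates gives
$$\Pi_2(\Theta;Q,0)=-\varepsilon g_\nu-\frac12\,\partial_t\int t^2\langle u,Qu\rangle^2p_\Theta(t,u)\,du\,\Big|_{t=c_\alpha}+O(\|Q\|^3).\tag{4.1}$$

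Orthogonal conjugation acts irreducibly on the traceless symmetric $k\times k$ matrices, a space of dimension $(k-1)(k+2)/2$. The covariance of each $Q_j$ is thus scalar on that space. By (A) and (3.10), up to $o(\delta_n^2)\|w\|^4$,
$$\mathrm E\langle w,Qw\rangle^2=\frac{2v_1}n\Big(\operatorname{tr}[(ww')^2]-\frac{\|w\|^4}p\Big)+\frac{2v_2}n\Big(\operatorname{tr}[(ww')^2]-\frac{\|w\|^4}q\Big).$$
The right-hand side equals $a\|w\|^4+b\,h(w)$, with
$$a:=\frac2{n(\nu+2)}\Big\{v_1\frac{(p-1)(p+2)}p+v_2\frac{(q-1)(q+2)}q\Big\},\qquad b:=\frac{2(v_1+v_2)}n .$$
By (3.11), the integral in (4.1) has mean $at^2g_\nu(t;\lambda)+b\,h(\Theta)g_{\nu+8}(t;\lambda)$. The value of $\mathrm E\varepsilon$ is fixed by the requirement that (4.1) vanish at $\Theta=0$. Since
$$g_\nu(t;0)\,\partial_t\frac{g_\nu(t;\lambda)}{g_\nu(t;0)}=\frac\lambda{2t}\,g_{\nu+2}(t;\lambda),$$
the contribution of $Q$ is
$$-\tfrac14\,a\,c_\alpha\lambda g_{\nu+2}-\tfrac14\,b\,h(\Theta)(g_{\nu+6}-g_{\nu+8})+o(\delta_n^2).$$
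Inserting both contributions in (3.15) proves the result. □

For $p=q=1$, $\phi_{vdW}$ uses signed ranks about the sample means. The traditional normal-score correlation test uses $s_i=\Phi^{-1}(R_i/(n+1))$ instead, where $R_i$ is the ordinary rank of $x_i$ and $\Phi$ is the standard normal distribution function. It ranks the two tails separately, which doubles the leading term.

**Proposition 3.** *Under (2.1) with $p=q=1$, the two-sided normal-score rank correlation test of exact size $\alpha$ has deficiency*
$$d_n=2(\log\log n+\gamma+\log2)-3+o(1)$$
*with respect to Pearson's correlation test.*

*Proof.* Take $z_i=x_i$ and $K_i=\Phi^{-1}(i/(n+1))$, and put $\Delta^*:=\sum(X_{(i)}-K_i)^2$. By symmetry, it suffices to consider $i\ge(n+1)/2$. For these indices, the event $E_i<1/4$ in the proof of Lemma 3 has exponentially small probability. Outside it, (3.5) holds for $\Psi(x)=\Phi^{-1}(1-e^{-x})$. The derivation of (3.6) then gives $\Delta^*=\tilde O(1)$ and
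$$\mathrm E\Delta^*=\int_0^{K_n}\frac{(2\Phi-1)(1-\Phi)}\varphi+\int_0^{K_n}\frac{1-\Phi}\varphi+o(1).$$
The first integral is the case $k=1$ of the one in Lemma 3, and equals $\frac12(\log\log n+\gamma)+o(1)$. The second equals
$$\int_0^\infty(1-e^{-K_nt})e^{-t^2/2}\,\frac{dt}t=\log K_n+\tfrac12(\gamma+\log2)+o(1).$$
Hence $\mathrm E\Delta^*=\log\log n+\gamma+\log2+o(1)$.

Centering the sample subtracts $n\bar X^2$ from $\Delta^*$, and scaling acts as in (3.8). Thus $\Delta=\sum(x_{(i)}-K_i)^2$ is $\tilde O(1)$, and $\mathrm E\Delta=\mathrm E\Delta^*-3/2+o(1)$. Lemma 4(ii) holds because $\operatorname{ave}e_i=0$ and there is no traceless part. The proof of Proposition 1 now applies with $Q=0$, $m=0$ and $h=0$, and gives $d_n=2\mathrm E\Delta+o(1)$. □

## 5. Final comments

The tie in the Chernoff-Savage result of [10] is resolved in favor of Wilks' test. Along every sequence (2.1), it is eventually strictly more powerful than the van der Waerden test. Its Pitman non-admissibility therefore does not translate into uniformly greater power for the rank test. The margin is very small, however, and the part due to ranking decreases as the dimensions increase.

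The optimality in Proposition 2 is within the rank score tests of [18] satisfying (A) and (B). It is not asserted for arbitrary functions of signs and ranks. The moment condition in (A) is automatic for the sample mean and covariance matrix, but has to be checked for any particular robust estimator. Finally, our remainder terms may decay slowly, so Table 1 indicates orders of magnitude rather than exact finite-sample values.
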